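\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\title{A Correction to a Fixed Point Theorem and a Short Proof of Consensus under Increasing Agreement Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

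\begin{abstract}
We show that the variation of the Banach fixed point theorem in [C.~Griffin, arXiv:2012.05985, Theorem 3.1] is false as stated. It becomes true, with a proof of a few lines, if the fixed points move a finite total distance and every tail of the product of contraction constants vanishes. Neither hypothesis can be dropped. We then give a short, self-contained proof of the consensus theorem that was deduced from it. This proof uses only the standing assumptions of the model: a connected undirected graph, non-negative stubbornness that is not identically zero, and positive peer pressure $\rho_k$ increasing to infinity. Under these assumptions, the agents reach the stubbornness weighted mean from every initial state exactly when $\sum_k 1/\rho_k=\infty$.
\end{abstract}

\section{Introduction}
This note concerns the two theorems of Griffin \cite{G20}, which were written to repair a consensus result of Semonsen et al.\ \cite{SGSR18}. The first is an abstract fixed point theorem. It cannot be proved at its stated strength, because it is false, and we replace it by a sharp version with a very short proof. The second is the consensus theorem, which is derived from the first and is quoted in later work \cite{Noisy}. We prove it in full for the model of \cite{SGSR18}.

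In that model, $N\geq 2$ agents occupy the vertices of a graph with weighted adjacency matrix $\bA$, degree matrix $\bD=\operatorname{diag}(d_i)$ and Laplacian $\bL=\bD-\bA$. Agent $i$ has stubbornness $s_i$ and preferred state $x_i^+$, and $\bS=\operatorname{diag}(s_i)$. Under peer pressure $\rho_k$, the states evolve by
\begin{equation}
\x_k=f_k(\x_{k-1}),\qquad f_k(\x)=(\bS+\rho_k\bD)^{-1}(\bS\x^++\rho_k\bA\x).
\label{eqn:Update}
\end{equation}
We use the standing assumptions of \cite{SGSR18} (see Section II and Lemma 2 of its preprint), with unbounded pressure:
\begin{itemize}
\item[(M)] $\bA$ is symmetric and non-negative, and its graph is connected. The $s_i$ are non-negative and not all zero. Finally, $0<\rho_1\leq\rho_2\leq\cdots$ and $\rho_k\to\infty$.
\end{itemize}
The question is whether $\x_k$ tends to the consensus point
\begin{equation}
\x^*=\frac{\sum_i s_ix_i^+}{\sum_i s_i}\,\one.
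\label{eqn:Mean}
\end{equation}
Griffin observed that this can fail when $\rho_k$ grows quickly. His Theorem 4.1 asserts that it holds when the contraction constants of the $f_k$ have product zero. His argument rests on the following statement.

\begin{claim}[Theorem 3.1 of \cite{G20}]\label{claim}
Let $f_1,f_2,\dots$ be self-maps of a Banach space $X$, with fixed points $\x_k^*\to\x^*$ and constants $\alpha_k\in[0,1)$ such that
\begin{equation}
\norm{f_k(\x)-\x_k^*}\leq\alpha_k\norm{\x-\x_k^*}\qquad(\x\in X).
\label{eqn:Contract}
\end{equation}
If $\prod_k\alpha_k=0$, then the iterates $\x_k=f_k(\x_{k-1})$ tend to $\x^*$ for every $\x_0\in X$.
\end{claim}

Several earlier results are close to ours. Comparing an iterate with the current fixed point, as \cite{G20} does and as we do, is standard in the tracking of moving fixed points (see e.g., \cite{BD18,S17}), and summable drift appears as a hypothesis in \cite[Corollary 5.1]{S17}. When $\bS$ is a multiple of $\bD$, \eqref{eqn:Update} is a Halpern iteration, and consensus under (M) and $\sum_k1/\rho_k=\infty$ follows from Wittmann's theorem \cite{W92}. Ballotta et al.\ \cite{BVGY24} treat vanishing stubbornness that is the same for all agents, with a primitive weight matrix. The limit of the fixed points is computed in \cite{SGSR18}, and for a related model in \cite{P18}, by means of the Sherman--Morrison formula. We know of no earlier valid proof of the consensus theorem for general $\bS$.

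Section~\ref{sec:Counter} refutes Claim~\ref{claim} and Section~\ref{sec:Theorem} repairs it. Section~\ref{sec:Consensus} proves consensus without using any result from the papers above. A dimension count replaces the Sherman--Morrison computation of \cite{SGSR18}, and a choice of norms replaces its Markov chain argument.

\section{Counter-Examples to the Fixed Point Theorem}\label{sec:Counter}
On $X=\mathbb{R}$, take
\[
f_k(x)=\frac{(-1)^k-kx}{k+1},\qquad \alpha_k=\frac{k}{k+1},\qquad x_k^*=\frac{(-1)^k}{2k+1}.
\]
Then \eqref{eqn:Contract} holds with equality, $x_k^*\to0$, and $\alpha_1\cdots\alpha_k=1/(k+1)\to0$. However, $f_k\bigl((-1)^{k-1}\bigr)=(-1)^k$, so the orbit of $x_0=1$ is $x_k=(-1)^k$. Thus Claim~\ref{claim} is false.

The example also locates the error. Item 2 of the proof in \cite{G20} requires an $n$ for which each of $n$ error terms is below $\epsilon/(2(n+1))$. Here those terms are
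\[
\Bigl(\prod_{i=j+1}^{n+1}\alpha_i\Bigr)\,|x_{j+1}^*-x_j^*|=\frac{j+1}{n+2}\Bigl(\frac1{2j+1}+\frac1{2j+3}\Bigr)>\frac1{n+2}\qquad(1\leq j\leq n),
\]
so no such $n$ exists when $\epsilon\leq1$.

The same oscillation occurs in \eqref{eqn:Update} if the pressure is not monotone. Take the graph $K_2$ with $\bS=\bD=\mathbf{I}_2$, let $\x_0=\x^+=\langle1,0\rangle$, and put
\[
\rho_1=1,\qquad\rho_{2j}=j,\qquad\rho_{2j+1}=3j+2\qquad(j\geq1).
\]
Then $\rho_k\to\infty$, and the Euclidean contraction constants $\rho_k/(1+\rho_k)$ have product zero. The difference $y_k$ between the two states satisfies $y_0=1$ and $y_k=(1-\rho_ky_{k-1})/(1+\rho_k)$. By induction,
\[
y_{2j-1}=-\frac{j-1}{2j},\qquad y_{2j}=\frac12\qquad(j\geq1),
\]
so the agents do not approach agreement. Monotonicity of $\rho_k$ is part of the model in \cite{SGSR18,G20}, although it is not repeated in the statement of \cite[Theorem 4.1]{G20}. This example shows that it cannot be discarded. Pairing a reflection with alternating parameters is a known way to defeat Halpern's iteration (cf.\ \cite{Suz09}), and both examples use that device.

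Claim~\ref{claim} has a second, smaller defect: a single zero factor makes the product vanish. Adapting an example of \cite{G20}, let $f_1\equiv1$ and $f_k(x)=(1-10^{-k})x$ for $k\geq2$. We may take $\alpha_1=0$, and the fixed points are $1,0,0,\dots$, yet every orbit has a positive limit.

\section{A Corrected Convergence Theorem}\label{sec:Theorem}
To exclude the last example we ask that
\begin{equation}
\prod_{k>m}\alpha_k=0\qquad\text{for every }m.
\label{eqn:Tails}
\end{equation}
If no $\alpha_k$ is zero, this is the same as $\prod_k\alpha_k=0$. The following lemma is classical (see e.g., \cite[Lemma 2.5]{X02}).

\begin{lemma}\label{lem:Scalar}
Let $\alpha_k\in[0,1]$ satisfy \eqref{eqn:Tails}, and let $\delta_k\geq0$ be summable. If $e_k\geq0$ and $e_k\leq\alpha_ke_{k-1}+\delta_k$ for all $k\geq2$, then $e_k\to0$.
\end{lemma}
\begin{proof}
For $k>m\geq1$, induction gives $e_k\leq\alpha_k\cdots\alpha_{m+1}e_m+\sum_{j>m}\delta_j$. Let $k\to\infty$ and then $m\to\infty$.
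\end{proof}

\begin{theorem}[Correction of Theorem 3.1 of \cite{G20}]\label{thm:Abstract}
Let $f_k$ be self-maps of a normed space satisfying \eqref{eqn:Contract}, where $\x_k^*\to\x^*$ and the $\alpha_k\in[0,1]$ satisfy \eqref{eqn:Tails}. If
\begin{equation}
\sum_{k\geq2}\norm{\x_k^*-\x_{k-1}^*}<\infty,
\label{eqn:BV}
\end{equation}
then $\x_k=f_k(\x_{k-1})$ tends to $\x^*$ for every $\x_0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:Scalar} to $e_k=\norm{\x_k-\x_k^*}$, which satisfies
\[
e_k\leq\alpha_k\norm{\x_{k-1}-\x_k^*}\leq\alpha_ke_{k-1}+\norm{\x_k^*-\x_{k-1}^*}.\qedhere
\]
\end{proof}

No weaker condition on the fixed points alone will do. Appendix~\ref{sec:Sharp} shows that \emph{every} convergent sequence violating \eqref{eqn:BV} is the sequence of fixed points in some counter-example to Claim~\ref{claim}.

\section{Resolution of the Consensus Problem}\label{sec:Consensus}
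In the $K_2$ example, the coordinates of the fixed point of $f_k$ differ by $1/(1+2\rho_k)$. Alternating pressure moves this point back and forth over an infinite total distance, while increasing pressure moves it once along a segment. We show that on any connected graph the fixed points likewise travel along a smooth arc.

The norm in which the $f_k$ contract is not specified in \cite[Theorem 4.1]{G20}, so we allow any norm, and even a different one for each $k$. The limit displayed there contains a misprint; the surrounding text shows that \eqref{eqn:Mean} is meant.

\begin{theorem}[Theorem 4.1 of \cite{G20}]\label{thm:Consensus}
Assume (M). For each $k$, let $\alpha_k\leq1$ be a Lipschitz constant of the map $f_k$ in \eqref{eqn:Update}, with respect to some norm on $\mathbb{R}^N$. If $\prod_k\alpha_k=0$, then for every $\x_0$ the states $\x_k$ tend to the point $\x^*$ in \eqref{eqn:Mean}.
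\end{theorem}
\begin{proof}
Put $t_k=1/\rho_k$ and $\bB_k=\bD+t_k\bS$. Then $t_k$ decreases to $0$, and $f_k(\x)=\bB_k^{-1}(t_k\bS\x^++\bA\x)$.

\emph{The fixed points.} Let $H=\{\y:\one^T\bS\y=0\}$. For every $t\geq0$, the matrix $\bL+t\bS$ maps $H$ into $\one^\perp$, since $\one^T\bL=0$. It is injective on $H$. Indeed, a vector in its kernel has $0=\y^T\bL\y=\sum_{i<j}A_{ij}(y_i-y_j)^2$ and so is constant, and the only constant vector in $H$ is $0$. Both spaces have dimension $N-1$, so this map is an isomorphism, and by Cramer's rule its inverse is smooth in $t\geq 0$. Since $\bS(\x^+-\x^*)\in\one^\perp$ by \eqref{eqn:Mean}, the equation
\[
(\bL+t\bS)\,\z(t)=t\,\bS(\x^+-\x^*)
\]
defines a smooth curve $\z:[0,t_1]\to H$ with $\z(0)=0$. Put $\x_k^*=\x^*+\z(t_k)$. Then $\x_k^*\to\x^*$. Moreover $(\bL+t_k\bS)\x_k^*=t_k\bS\x^+$, which says that $f_k(\x_k^*)=\x_k^*$.

\emph{The error.} The norms $\norm{\y}_{(k)}=(\y^T\bB_k\y)^{1/2}$ are non-increasing in $k$. The linear part $\bM_k=\bB_k^{-1}\bA$ of $f_k$ is non-zero and self-adjoint for the inner product of $\norm{\cdot}_{(k)}$, so its operator norm there equals its spectral radius $r_k>0$. No operator norm is smaller than the spectral radius, so $0<r_k\leq\alpha_k$. In particular, \eqref{eqn:Tails} holds. Let $C$ be a Lipschitz constant of $\z$ in the norm $\norm{\cdot}_{(1)}$. Then $e_k=\norm{\x_k-\x_k^*}_{(k)}$ satisfies, for $k\geq2$,
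\[
e_k\leq\alpha_k\norm{\x_{k-1}-\x_k^*}_{(k)}\leq\alpha_ke_{k-1}+C(t_{k-1}-t_k).
\]
The last terms telescope, so $e_k\to0$ by Lemma~\ref{lem:Scalar}. Since each $\norm{\y}_{(k)}$ dominates the fixed norm $(\y^T\bD\y)^{1/2}$, we conclude that $\x_k\to\x^*$.
\end{proof}

The same norms turn the product condition into a condition on the pressure alone.

\begin{corollary}\label{cor:Criterion}
Under (M), $\x_k\to\x^*$ for every $\x_0$ if and only if $\sum_k1/\rho_k=\infty$.
\end{corollary}
\begin{proof}
Suppose $\sum_kt_k=\infty$. The matrix $\bL+t_1\bS$ is positive definite, because $\y^T\bL\y$ vanishes only on constant vectors and $\one^T\bS\one>0$. Choose $\gamma>0$ with $\bL+t_1\bS\succeq\gamma t_1\bB_1$ in the positive semidefinite order. Then
\[
\bB_k-\bA=\bL+t_k\bS\succeq\frac{t_k}{t_1}(\bL+t_1\bS)\succeq\gamma t_k\bB_1\succeq\gamma t_k\bB_k.
\]
Write $|\y|$ for the entrywise absolute value of $\y$. As $\bA$ is non-negative and $\bB_k$ is diagonal,
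\[
|\y^T\bA\y|\leq|\y|^T\bA|\y|\leq(1-\gamma t_k)\,\y^T\bB_k\y.
\]
Hence $r_k\leq1-\gamma t_k$, and Theorem~\ref{thm:Consensus} applies with $\alpha_k=r_k$.

Conversely, let $K=\max_is_i/d_i$. The matrix $\bM_k$ is non-negative, with row sums $d_i/(d_i+t_ks_i)\geq e^{-Kt_k}$. The orbits of $\one$ and $0$ differ by $\bM_k\cdots\bM_1\one$, whose entries are therefore at least $\exp(-K\sum_{j\leq k}t_j)$. If both orbits tend to $\x^*$, then $\sum_jt_j=\infty$.
\end{proof}

This agrees with the simulations in \cite{G20}, where $\rho_k=k$ gives consensus and $\rho_k=2^{\sqrt k}$ does not. The necessity in Corollary~\ref{cor:Criterion} concerns convergence from all initial states. A particular orbit may converge under any pressure, as happens when $\x_0=\x^+$ is constant.

\section{Conclusions}
Convergence of the fixed points and a vanishing product of contraction constants do not force the iterates to converge, so Theorem 3.1 of \cite{G20} needs further hypotheses such as \eqref{eqn:Tails} and \eqref{eqn:BV}. For the model (M), positivity and monotonicity of the pressure supply both. Theorem 4.1 of \cite{G20} therefore stands, and its hypothesis can be checked by testing whether $\sum_k1/\rho_k$ diverges.

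\appendix
\section{Sharpness of the Corrected Theorem}\label{sec:Sharp}
Fix a non-zero normed space $X$, a point $\x_0\in X$ and a sequence $\x_k^*\to\x^*$. Put $\x_0^*=\x_0$ and $\delta_k=\norm{\x_k^*-\x_{k-1}^*}$. Given constants $\alpha_k\in[0,1)$, define $u_0=0$ and $u_k=\alpha_k(u_{k-1}+\delta_k)$.

\begin{proposition}
The iterates from $\x_0$ tend to $\x^*$ for every family satisfying \eqref{eqn:Contract} if and only if $u_k\to0$. If \eqref{eqn:BV} fails, there are $\alpha_k\in(0,1)$ with $\prod_k\alpha_k=0$ and $u_k\to1$.
\end{proposition}
\begin{proof}
By \eqref{eqn:Contract} and induction, $\norm{\x_k-\x_k^*}\leq u_k$. This bound is attained. Choose unit vectors $\w_k$ with $\x_k^*-\x_{k+1}^*=\delta_{k+1}\w_k$ for $k\geq0$, and let
\[
f_k(\x)=\x_k^*+\alpha_k\norm{\x-\x_k^*}\w_k.
\]
This map is $\alpha_k$-Lipschitz and fixes $\x_k^*$. If $\x_{k-1}=\x_{k-1}^*+u_{k-1}\w_{k-1}$, as is true for $k=1$, then $\x_{k-1}-\x_k^*=(u_{k-1}+\delta_k)\w_{k-1}$, and so $\x_k=\x_k^*+u_k\w_k$. This proves the first assertion.

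If $\sum_k\delta_k=\infty$, take $\alpha_k=(1+\delta_k+2^{-k})^{-1}$. These constants are positive with product zero, and
\[
1-u_k=\alpha_k\bigl(1-u_{k-1}+2^{-k}\bigr).
\]
Thus $1-u_k\geq0$ for all $k$, and $1-u_k\to0$ by Lemma~\ref{lem:Scalar}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{G20} C.~Griffin. A comment on and correction to: Opinion dynamics in the presence of increasing agreement pressure. arXiv:2012.05985, 2020.

\bibitem{SGSR18} J.~Semonsen, C.~Griffin, A.~Squicciarini, and S.~Rajtmajer. Opinion dynamics in the presence of increasing agreement pressure. \emph{IEEE Trans. Cybern.}, 49(4):1270--1278, 2018. Preprint: Increasing peer pressure on any connected graph leads to consensus, arXiv:1702.07912.

\bibitem{Noisy} C.~Griffin et al. Consensus in complex networks with noisy agents and peer pressure. arXiv:2306.14586, 2023.

\bibitem{BD18} A.~Bernstein and E.~Dall'Anese. Asynchronous and distributed tracking of time-varying fixed points. arXiv:1804.09768, 2018.

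\bibitem{S17} A.~Simonetto. Time-varying convex optimization via time-varying averaged operators. arXiv:1704.07338, 2017.

\bibitem{W92} R.~Wittmann. Approximation of fixed points of nonexpansive mappings. \emph{Arch. Math.}, 58:486--491, 1992.

\bibitem{BVGY24} L.~Ballotta, \'A.~V\'ek\'assy, S.~Gil, and M.~Yemini. Friedkin-Johnsen model with diminishing competition. arXiv:2409.12601, 2024.

\bibitem{P18} A.~Pironti. Asymptotic analysis of the Friedkin-Johnsen model when the matrix of the susceptibility weights approaches the identity matrix. arXiv:1808.10379, 2018.

\bibitem{Suz09} T.~Suzuki. Reich's problem concerning Halpern's convergence. \emph{Arch. Math.}, 92:602--613, 2009.

\bibitem{X02} H.-K.~Xu. Iterative algorithms for nonlinear operators. \emph{J. London Math. Soc.}, 66:240--256, 2002.
\end{thebibliography}

\end{document}
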